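\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\title{A multiscale window method with nearly logarithmic memory\\
for unsymmetric positive definite linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

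\begin{document}
\maketitle

\begin{abstract}
The conjugate gradient method stores a few vectors, needs no spectral information, and converges at the best rate that the extreme eigenvalues allow. For an unsymmetric positive definite matrix $A$, full GMRES attains the corresponding factor $\rho$ determined by the field of values, but it stores one more vector at every step. We introduce a multiscale window method, which supplements a sliding window with moving averages of earlier iterates and residuals. For fixed $\eps\in(0,1/2]$ and a budget of $K$ steps, it stores $O(\log K\log\log K)$ vectors, uses one product with $A$ per step, and has no parameter that depends on $A$. We prove that, in exact arithmetic, for every positive definite $A$ and every $k\le K$, its minimum residual version has relative residual at most $2q^k/(1-q)$, where $q=\rho+\eps(1-\rho)$. Its Galerkin version, a limited-memory form of the semi-conjugate gradient method, obeys the same bound for the energy norm of the error, with $\rho$ determined by the field of values of $A^{-1}$. No Krylov method improves on $\rho$ in the worst case. We also show that, for certain lens-shaped fields of values, even a tuned stationary method needs memory of the same order to reach this rate. The constant in our storage bound is large and has not been optimized.
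\end{abstract}

\noindent\textbf{AMS classification:} 15A60, 30E10, 65F10, 65F50

\section{Introduction}

This paper concerns the iterative solution of
\begin{equation}\label{eq:sys}
  Ax=b,
\end{equation}
where $A\in\R^{n\times n}$ need not be symmetric but is positive definite, meaning that $x^TAx>0$ for $x\ne0$. We start from $x_0=0$ and study methods whose $k$th iterate lies in the Krylov subspace $\Kc_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$.

For symmetric $A$, the conjugate gradient method (CG) \cite{HS} finds the best iterate with a short recurrence. Faber and Manteuffel \cite{FM} showed that this is impossible for most unsymmetric matrices. GMRES \cite{SS} and the full orthogonalization method (FOM) \cite{Saad} therefore store a basis of $\Kc_k$. In return, the Chebyshev bound for CG has an analogue. Following work of Eiermann \cite{Eiermann}, Beckermann \cite{Beckermann} proved that the GMRES residuals satisfy
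\begin{equation}\label{eq:beck}
  \|r_k\|\le 3\rho^k\|r_0\|,
\end{equation}
where $\rho=\rho(W(A))<1$ is the asymptotic convergence factor of the field of values $W(A)$, defined below.

There are several ways to save storage. Restarted GMRES inherits a comparable rate from \eqref{eq:beck} once the restart length is of order $1/(1-\rho)$. For truncated minimum residual methods, the standard guarantee is a one-step bound that does not improve with the window \cite{EES,Spillane}. Methods that carry selected directions across restarts \cite{BJM,deSturler} often perform better than their guarantees. Semi-iterative methods \cite{ENV,NV} can attain the factor of an enclosing set, but that set must be supplied, or estimated as in hybrid methods \cite{Manteuffel,SV}. Sketched GMRES \cite{NT} is randomized, keeps order $k^2$ scalars, and must store or regenerate its basis.

Huang, Dai, Orban and Saunders \cite{HDOS} studied the semi-conjugate gradient method (SCG), which is equivalent to FOM, and its sliding window implementation (SWI), which goes back to Dai and Yuan \cite{DY}. They proved that SWI converges if
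\begin{equation}\label{eq:hdos}
  \lambda_{\min}(\calH_{A^{-1}})>\|\calS_{A^{-1}}\|,
\end{equation}
at a rate that does not depend on the window, and they left the choice of the window open. Their work raises a more basic question. How much of its history must a method such as SCG keep, and in what form, if it is to converge for every positive definite matrix at essentially the field-of-values rate of the full method?

We show that a nearly logarithmic number of averages is enough. Our method keeps $m$ moving averages of its iterates, with time scales $1,2,4,\dots$, and projects \eqref{eq:sys} onto the span of these averages and their residuals. The averaging weights do not depend on $A$. Fix $\eps\in(0,1/2]$ and a budget of $K$ steps. Theorem~\ref{thm:main} shows that, with $m=O(\log K\log\log K)$, the minimum residual version satisfies
\[
  \|r_k\|\le\frac{2q^k}{1-q}\,\|r_0\|,\qquad q=\rho+\eps(1-\rho),\qquad k\le K,
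\]
for every positive definite $A$. The Galerkin version satisfies the same bound for the energy norm of the error, with $\rho=\rho(W(A^{-1}))$ and without any condition like \eqref{eq:hdos}. If $K\ge1/(1-\rho)$, the bounds hold for all $k$. Hence, as $\rho\to1$, it suffices to keep
\[
  O(\ell\log\ell)\ \text{vectors},\qquad \ell=\log\frac{1+\rho}{1-\rho},
\]
whereas the guarantee for restarting requires order $e^{\ell}$. Theorem~\ref{thm:stationary} shows that order $\ell\log\ell$ is necessary, in the worst case, for recurrences with fixed coefficients, even if $W(A)$ is known in advance. We do not prove a storage lower bound for nonstationary methods. All results assume exact arithmetic.

Several ingredients have precedents. Minimizing the residual over a window of iterates and residuals is an operator coefficient method in the sense of Grcar \cite{Grcar}. In convex minimization, subspace methods obtain accelerated rates from a few orthogonality relations \cite{DT,NZ}, and momentum with several time scales appears in \cite{Lucas}. Kuruzov, Dorofeev and Gasnikov \cite{KDG} study how the subspace should forget its past when the strong convexity constant is unknown. Those analyses use an objective function, whose role is played here by a weighted Parseval inequality, as in the theory of integral quadratic constraints \cite{LRP}. The positivity property of conformal maps that we use also underlies the classical bounds for Faber polynomials \cite{Beckermann,KP}. Geometrically spaced poles, and the integral inequality in our lower bound, come from Newman \cite{Newman}.

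Section~\ref{sec:method} states the method and reduces its convergence to the existence of a pair of rational functions. Section~\ref{sec:cert} constructs that pair and proves the main theorem. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:con} lists the remaining questions.

\subsection*{Notation}

The symmetric and skew-symmetric parts of $X$ are $\calH_X$ and $\calS_X$, and $W(X)=\{w^*Xw: w\in\C^n,\ \|w\|=1\}$. We write $x_\star=A^{-1}b$, $d_k=x_\star-x_k$, $r_k=Ad_k$ and $\|d\|_A=(d^TAd)^{1/2}$. The letter $C$ denotes an absolute constant that may change from line to line.

A set $\Omega\subset\C$ is \emph{admissible} if it is nonempty, compact, convex, symmetric about $\R$, and contained in the open right half-plane. Both $W(A)$ and $W(A^{-1})$ are admissible. If $\Omega$ is not a point, there are a unique $\rho=\rho(\Omega)\in(0,1)$ and a unique conformal map $\psi$ of the unit disk onto $(\C\cup\{\infty\})\setminus\Omega$ with
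\[
  \psi(0)=\infty,\qquad \psi(\rho)=0.
\]
By symmetry, $\psi$ is real on the real axis. For a point we set $\rho=0$. The factor $\rho(\Omega)$ increases with $\Omega$, and $\rho([1,\kappa])=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Throughout, $\ell=\log\frac{1+\rho}{1-\rho}$.

\section{The multiscale window method}\label{sec:method}

Choose integers $J\ge0$ and $B\ge2$, and put $\beta_j=1-2^{-j}$ for $0\le j\le J$. Algorithm~\ref{alg:mw} keeps $m=(J+1)B$ averages $y^{j,i}$, together with $u^{j,i}=b-Ay^{j,i}$ and $v^{j,i}=Au^{j,i}$. We call its Galerkin version MWG and its minimum residual version MWR.

\begin{algorithm}[ht]
\caption{MWG and MWR: The multiscale window method}\label{alg:mw}
\begin{algorithmic}[1]
\STATE Set $x_0=0$, $r_0=b$, and $(y^{j,i},u^{j,i},v^{j,i})=(0,b,Ab)$ for $0\le j\le J$, $1\le i\le B$.
\FOR{$k=1,2,\dots$}
\STATE Let $\Vc_k=\operatorname{span}\{y^{j,i},u^{j,i}:\ 0\le j\le J,\ 1\le i\le B\}$.
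\STATE Find $x_k\in\Vc_k$ and $r_k=b-Ax_k$ with $r_k\perp\Vc_k$ (MWG) or $r_k\perp A\Vc_k$ (MWR).
\STATE Set $(y^{j,0},u^{j,0},v^{j,0})=(x_k,r_k,Ar_k)$ for all $j$.
\STATE For all $j$ and for $i=B,\dots,1$, set $y^{j,i}\leftarrow\beta_jy^{j,i}+(1-\beta_j)y^{j,i-1}$.\\
Update $u^{j,i}$ and $v^{j,i}$ in the same way.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The images under $A$ of the vectors spanning $\Vc_k$ are $b-u^{j,i}$ and $v^{j,i}$, so $Ar_k$ is the only new product at step $k$. The Gram matrix of the stored vectors can be updated with $O(m)$ inner products. The method therefore stores $3m+O(1)$ vectors and $O(m^2)$ scalars, and needs $O(mn+m^3)$ further operations per step.

Because $\beta_0=0$, the level $j=0$ is a sliding window. At step $k$ it holds $x_{k-1},\dots,x_{k-B}$ and their residuals, where we set $x_i=x_0$ for $i<0$.

\begin{lem}\label{lem:basic}
Both versions are well defined, and $\Vc_k\subset\Kc_k$. For MWG, the steps $p_k=x_{k+1}-x_k$ and the residuals satisfy
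\begin{equation}\label{eq:local}
  p_i^TAp_k=0,\qquad r_i^Tr_k=0\qquad(\max\{0,k-B+1\}\le i<k).
\end{equation}
MWG agrees with FOM, and hence with SCG, for $k\le B$. If $A$ is symmetric, it agrees with CG for all $k$.
\end{lem}

\begin{proof}
The compression of $A$ to any subspace is positive definite, and $A$ is nonsingular. Thus $x_k$ exists and is unique in both versions, even if the spanning vectors are dependent. The inclusion $\Vc_k\subset\Kc_k$ follows by induction. In the range stated in \eqref{eq:local}, we have $r_i\in\Vc_k$ and $p_i\in\Vc_k\cap\Vc_{k+1}$. Since $Ap_k=r_k-r_{k+1}$, this proves \eqref{eq:local}.

If the $k$th FOM iterate lies in $\Vc_k$, it equals $x_k$ by uniqueness. Inductively, this happens for $k\le B$ because $r_0,\dots,r_{k-1}$ span $\Kc_k$. For symmetric $A$ it happens for all $k$, because the CG iterate lies in $\operatorname{span}\{x_{k-1},x_{k-2},r_{k-1}\}$.
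\end{proof}

\begin{rem}
SWI enforces the first relation in \eqref{eq:local}, while DIOM, the sliding window form of FOM, enforces the second \cite[Section~3.1]{HDOS}. MWG has both.
\end{rem}

\subsection{Convergence analysis of MWG and MWR}

Let $\Rc$ be the real linear span of the constant $1$ and the functions
\[
  \phi_j(z)^i,\qquad \phi_j(z)=\frac{(1-\beta_j)z}{1-\beta_jz},\qquad 0\le j\le J,\quad 1\le i\le B.
\]
For a power series $M(z)=\sum_{l\ge0}M_lz^l$ and a sequence $(g_k)$, write $(M*g)_k=\sum_{l\ge0}M_lg_{k-l}$. Recall that $x_k$, $d_k$ and $r_k$ are constant for $k\le0$. Functions in $\Rc$ have summable coefficients, so the convolutions below converge.

\begin{lem}\label{lem:span}
Let $M\in\Rc$ and $k\ge1$. If $M(0)=0$, then $(M*r)_k\in\Vc_k$. If $M(1)=0$, then $(M*d)_k\in\Vc_k$.
\end{lem}

\begin{proof}
At the start of step $k$ we have $y^{j,i}=(\phi_j^i*x)_k$. Since $\phi_j(1)=1$, also $u^{j,i}=(\phi_j^i*r)_k$. Write $M=M(0)+\sum c_{ji}\phi_j^i$. Then
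\[
  (M*r)_k=M(0)r_k+\sum c_{ji}u^{j,i},\qquad
  (M*d)_k=M(1)d_k+\sum c_{ji}(x_k-y^{j,i}).\qedhere
\]
\end{proof}

\begin{defn}\label{def:cert}
Let $0<q<1$. A \emph{$q$-certificate} for $\Omega$ is a pair $M,N\in\Rc$, with no poles in $|z|\le1/q$, such that
\[
  \re\bigl(\lambda M(z)+N(z)\bigr)>0\qquad\text{for all }\lambda\in\Omega,\ |z|<1/q.
\]
It has \emph{type R} if $M(0)=N(1)=0$, and \emph{type G} if $M(1)=N(0)=0$.
\end{defn}

The algorithm never computes a certificate. The next lemma needs only that one exists.

\begin{lem}\label{lem:rate}
If $W(A)$ has a $q$-certificate of type R, then MWR satisfies
\begin{equation}\label{eq:rateR}
  \|r_k\|\le\frac{2q^k}{1-q}\,\|r_0\|
\end{equation}
for all $k\ge1$. If $W(A^{-1})$ has a $q$-certificate of type G, then MWG satisfies
\begin{equation}\label{eq:rateG}
  \|d_k\|_A\le\frac{2q^k}{1-q}\,\|d_0\|_A
\end{equation}
for all $k\ge1$.
\end{lem}

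\begin{proof}
Put $P(z)=M(z)X+N(z)I$, where $X=A$ for MWR and $X=A^{-1}$ for MWG. For $i\ge1$, Lemma~\ref{lem:span} gives
\begin{align*}
  (P*r)_i&=A\bigl[(M*r)_i+(N*d)_i\bigr]\in A\Vc_i &&\text{(MWR)},\\
  (P*r)_i&=(M*d)_i+(N*r)_i\in\Vc_i &&\text{(MWG)}.
\end{align*}
In both cases,
\begin{equation}\label{eq:orth}
  r_i^T(P*r)_i=0\qquad(i\ge1).
\end{equation}

By the definition of $W(X)$, we have $\re w^*P(z)w\ge0$ for $w\in\C^n$ and $|z|\le1/q$. Set $g_i=r_i$ for $i<k$, $g_k=r_k/2$, and $g_i=0$ for $i>k$. The series $\hat g(z)=\sum_{i\le k}g_iz^i$ converges absolutely on $|z|=1/q$. Averaging $\hat g(z)^*P(z)\hat g(z)$ over this circle gives
\[
  \sum_{i\le k}q^{-2i}\,g_i^T(P*g)_i\ge0.
\]
The terms with $i\le0$ add up to $r_0^TP(1)r_0/(1-q^2)$. By \eqref{eq:orth}, those with $1\le i<k$ vanish, and the last one equals
\[
  \tfrac12q^{-2k}\,r_k^T\bigl[(P*r)_k-\tfrac12P(0)r_k\bigr]=-\tfrac14q^{-2k}\,r_k^TP(0)r_k.
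\]
Harnack's inequality for $\re r_0^TP(z)r_0$ on $|z|<1/q$ gives $r_0^TP(1)r_0\le\frac{1+q}{1-q}\,r_0^TP(0)r_0$. Hence
\[
  r_k^TP(0)r_k\le\frac{4q^{2k}}{(1-q)^2}\,r_0^TP(0)r_0.
\]
For MWR, $P(0)=N(0)I$ with $N(0)>0$. For MWG, $P(0)=M(0)A^{-1}$ with $M(0)>0$, and $r_k^TA^{-1}r_k=\|d_k\|_A^2$.
\end{proof}

\begin{rem}
The simplest pair of type G is $M=1-\phi_j$, $N=\alpha\phi_j$ with $\alpha>0$. The function $\phi_j$ maps the unit disk onto the disk with center $\beta_j/(1+\beta_j)$ and radius $1/(1+\beta_j)$. The pair is therefore a certificate for some $q<1$ if
\[
  |\lambda-\alpha|<\re\lambda+\beta_j\alpha\qquad\text{for all }\lambda\in W(A^{-1}).
\]
For $j=0$ and $\alpha=\lambda_{\min}(\calH_{A^{-1}})$, this follows from \eqref{eq:hdos}. As $j\to\infty$ it becomes $(\im\lambda)^2<4\alpha\re\lambda$, which holds for any positive definite $A$ if $\alpha$ is large. Thus one sufficiently slow average already ensures convergence. The other averages serve to obtain the rate.
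\end{rem}

\section{Certificates with a nearly optimal factor}\label{sec:cert}

We start from a pair of functions, built from $\psi$, that has the required positivity but is not rational. We smooth it and then approximate it from $\Rc$. Both operations are linear over $\C$ and preserve positive real parts, so they treat all $\lambda\in\Omega$ at once.

Fix $\eps\in(0,1/2]$ and put $\nu=\eps/16$. Let $\Pc$ be the set of analytic functions with positive real part on the strip $\Sigma=\{|\im w|<\pi/2\}$. For $f$ in the complex span of $\Pc$, define
\[
  \tilde f(w)=\int_\R G(w-\tau)f(\tau)\,d\tau,\qquad G(w)=(2\pi\nu)^{-1/2}e^{-w^2/(2\nu)}.
\]
By \eqref{eq:lip} below, $f$ grows at most exponentially on $\R$, so $\tilde f$ is entire.

\begin{lem}\label{lem:smooth}
Let $f\in\Pc$, $0<\delta\le1$, and $h(\xi)=\re f(\xi)$. For real $\xi$, $\tau$ and $\omega$,
\begin{align}
  |f(\xi+\tau)-f(\xi)|&\le(e^{|\tau|}-1)h(\xi),\qquad h(\xi+\tau)\le e^{|\tau|}h(\xi),\label{eq:lip}\\
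  |\tilde f(\xi+\mathrm i\omega)-f(\xi)|&\le2e^{\pi^2/(2\nu)}h(\xi)\qquad\text{if }|\omega|\le\pi,\label{eq:upper}\\
  \re\tilde f(\xi+\mathrm i\omega)&\ge\tfrac12\delta\,h(\xi)\qquad\text{if }|\omega|\le(1-\delta)\pi/2.\label{eq:lower}
\end{align}
\end{lem}

\begin{proof}
The function $\zeta\mapsto f(\xi+2\artanh\zeta)$ has positive real part on the unit disk. Carath\'eodory's bound for its derivative at $0$ gives $|f'(\xi)|\le h(\xi)$, and \eqref{eq:lip} follows by integration. Next, $\int G(\tau+\mathrm i\omega)\,d\tau=1$ and $|G(\tau+\mathrm i\omega)|=e^{\omega^2/(2\nu)}G(\tau)$. Since $\int G(\tau)(e^{|\tau|}-1)\,d\tau\le2e^{\nu/2}-1\le2$, we obtain \eqref{eq:upper}.

For $|\omega|\le(1-\delta)\pi/2$, Harnack's inequality at $\zeta=\mathrm i\tan(\omega/2)$ gives
\[
  \re f(\xi+\mathrm i\omega)\ge\tan(\pi/4-|\omega|/2)\,h(\xi)\ge\tfrac{\pi}{4}\delta\,h(\xi).
\]
The growth bound for functions of positive real part on the disk shows that $f$ grows at most exponentially on closed substrips of $\Sigma$. We may therefore shift the contour and write $\tilde f(w)=\int G(\tau)f(w-\tau)\,d\tau$ for $w\in\Sigma$. Now \eqref{eq:lower} follows from \eqref{eq:lip} and $\int G(\tau)e^{-|\tau|}\,d\tau\ge1-\sqrt\nu>2/\pi$.
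\end{proof}

\begin{lem}\label{lem:pair}
Let $\Omega$ be admissible and not a point. There are $M_0,N_0\in\operatorname{span}\Pc$, real on $\R$, such that $\lambda M_0+N_0\in\Pc$ for all $\lambda\in\Omega$. Moreover, $\tilde M_0$ and $\tilde N_0$ have real zeros $w_M$ and $w_N$ with $|w_M-w_N|\le\ell+\eps/4$.
\end{lem}

\begin{proof}
The map $\zeta=\tanh(w/2)$ takes $\Sigma$ onto the unit disk, and takes $0$ and $\ell$ to $0$ and $\rho$. Define the analytic functions
\[
  M_0(w)=\frac1{\zeta\psi'(\zeta)},\qquad N_0(w)=-\frac{\psi(\zeta)}{\zeta\psi'(\zeta)}.
\]
For $\lambda\in\Omega$, the function $g=1/(\psi-\lambda)$ is univalent on the disk and $g(0)=0$. Its image is starlike because $\Omega$ is convex. Hence $\re(\zeta g'/g)>0$ \cite[Chapter~2]{Duren}, and $\lambda M_0+N_0=g/(\zeta g')$ belongs to $\Pc$. Taking two values of $\lambda$ shows that $M_0,N_0\in\operatorname{span}\Pc$.

Fix a real $\lambda_0\in\Omega$, and put $Q=\lambda_0M_0+N_0$ and $\chi=\lambda_0M_0/Q=\lambda_0/(\lambda_0-\psi)$. Then $Q>0$ on $\R$. The function $\chi$ is analytic and univalent on $\Sigma$, real on $\R$, and satisfies $\chi(0)=0$ and $\chi(\ell)=1$. Thus $\chi'>0$ on $\R$. Bieberbach's bound for the second coefficient, applied to $\zeta\mapsto\chi(\xi+2\artanh\zeta)$, gives $|\chi''(\xi)|\le2\chi'(\xi)$. Integrating twice, we get
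\[
  \chi(\tau)-\chi(\xi')\ge\tfrac12\chi'(\xi')\bigl(1-e^{-2(\tau-\xi')}\bigr)\qquad(\tau,\xi'\in\R).
\]
Take $\xi'=\xi-2\nu$, multiply by $G(\xi-\tau)Q(\tau)$, and integrate over $\tau$. Since $G(\xi-\tau)e^{-2(\tau-\xi')}=e^{-2\nu}G(\xi'-\tau)$, the result is
\[
  \lambda_0\tilde M_0(\xi)-\chi(\xi')\tilde Q(\xi)\ge\tfrac12\chi'(\xi')\bigl(\tilde Q(\xi)-e^{-2\nu}\tilde Q(\xi-2\nu)\bigr)\ge0,
\]
where the last inequality uses \eqref{eq:lip} for $Q$. The same argument applies to $-\chi(-\xi)$ and $Q(-\xi)$. Together they give
\[
  \chi(\xi-2\nu)\le\lambda_0\tilde M_0(\xi)/\tilde Q(\xi)\le\chi(\xi+2\nu).
\]
The middle expression therefore equals $0$ at some $w_M\in[-2\nu,2\nu]$ and equals $1$ at some $w_N\in[\ell-2\nu,\ell+2\nu]$. At $w_N$ we have $\tilde N_0=\tilde Q-\lambda_0\tilde M_0=0$. Finally, $4\nu=\eps/4$.
\end{proof}

The next lemma is the main technical step. The approximation error is measured against the local size of $\re f$, and this is why $B$ has to grow only like $\log J$.

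\begin{lem}\label{lem:approx}
There is an absolute constant $C_0\ge1$ with the following property. Suppose that
\begin{equation}\label{eq:B}
  B\ge C_0\,\eps^{-1}\bigl(\eps^{-1}+\log(J+2)\bigr).
\end{equation}
Let $0<q<1$ satisfy $2^{J+1}(1-q)\ge1$, put $S=(1+q)/(1-q)$, and let $w_0,w_1\in\R$ satisfy $|w_1-w_0|\le\log S-3\eps/4$. Then there is a complex-linear map $\Tc:\operatorname{span}\Pc\to\Rc+\mathrm i\Rc$ such that
\begin{itemize}
\item[(a)] $\Tc f$ has no poles in $|z|\le1/q$, and $\Tc f\in\Rc$ if $f$ is real on $\R$;
\item[(b)] $\Tc f$ equals $\tilde f(w_0)$ at $z=0$ and $\tilde f(w_1)$ at $z=1$;
\item[(c)] if $f\in\Pc$, then $\re\Tc f>0$ on $|z|<1/q$.
\end{itemize}
\end{lem}

\begin{proof}
We use the variable $s=(1+qz)/(1-qz)$. It maps $|z|<1/q$ onto $\re s>0$, and maps $z=0,1$ to $s=1,S$. Put
\[
  \eta=\eps/8,\qquad T=S/\eta,\qquad \delta=\frac{\eps}{2(J+2)}.
\]
Since $S\le2^{J+2}$, we have $\log S\le J+2$.

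\emph{Step 1: the available poles.}
Let $j_*$ be the largest integer with $2^{j_*}\le\max\{1,1/(2-2q)\}$. Then $0\le j_*\le J$ and $S/8\le2^{j_*}\le S$. For $j\le j_*$,
\[
  \phi_j=\frac{1-\beta_j}{q-\beta_j}\cdot\frac{s-1}{s+a_j},\qquad a_j=\frac{q+\beta_j}{q-\beta_j}\in[2^j,2^{j+2}].
\]
Indeed, $a_0=1$, and for $1\le j\le j_*$ we have $2^{-j-1}\le q-\beta_j\le2^{-j}$ and $1\le q+\beta_j\le2$. Let $\Rc_*$ be the space of real rational functions of $s$ that are finite at $\infty$ and have poles only at $-a_0,\dots,-a_{j_*}$, of order at most $B$. Partial fractions show that $\Rc_*\subset\Rc$, and functions in $\Rc_*$ have no poles in $|z|\le1/q$.

Put $a_*=a_{j_*}\in[S/8,4S]$. For $t\in(\eta,T)$, let $\bar t$ be the point of $[1,S]$ nearest to $t$, and let $a=a(t)$ be $a_j$ with $j=\min\{j_*,\lfloor\log_2\bar t\rfloor\}$. Then $\bar t/8\le a\le4\bar t$. Consequently,
\begin{equation}\label{eq:a}
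  \frac\eta8\le\frac at\le\frac4\eta,\qquad a\le4(t+1),\qquad \frac{|t-a|}{t+a}\le e^{-\eta/4}.
\end{equation}

\emph{Step 2: moving $\tilde f$ to the $s$-plane.}
Let $\mu(s)=(s+\eta)/(s+T)$ and
\[
  D=\log\frac{\mu(S)}{\mu(1)}=\log\frac{(S+\eta)^2}{S(1+\eta)^2}\in[\log S-\eps/4,\ \log S].
\]
Then $|w_1-w_0|\le D-\eps/2$, so $\alpha=(w_1-w_0)/D$ satisfies $|\alpha|\le1-\delta$. With the principal logarithm, define
\[
  \Phi(s)=w_0+\alpha\log\frac{\mu(s)}{\mu(1)},\qquad F(s)=\tilde f(\Phi(s)).
\]
These functions are analytic off the cut $[-T,-\eta]$, including at $\infty$. We have $|\im\Phi|\le\pi$, $F(1)=\tilde f(w_0)$ and $F(S)=\tilde f(w_1)$. The function $F$ has continuous boundary values on each side of the open cut. By \eqref{eq:lip} and \eqref{eq:upper}, it is $O(|s-s_0|^{-1+\delta})$ at either endpoint $s_0$. We can thus collapse Cauchy's integral onto the cut:
\begin{equation}\label{eq:cauchy}
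  F(s)=F(\infty)+\int_\eta^T\frac{\Delta(t)}{s+t}\,dt,\qquad
  \Delta(t)=\frac{F(-t-\mathrm i0)-F(-t+\mathrm i0)}{2\pi\mathrm i}.
\end{equation}

\emph{Step 3: the map $\Tc$.}
We approximate the kernel in \eqref{eq:cauchy} by rational interpolation, with a remainder of Hermite--Walsh form \cite{Walsh}. With $a=a(t)$, let
\[
  E_t(s)=\frac1{s+t}\cdot\frac{(s-1)(a-t)}{(s+a)(t+1)}\cdot\frac{(s-S)(a_*-t)}{(s+a_*)(t+S)}\cdot
  \left(\frac{(s-a)(t-a)}{(s+a)(t+a)}\right)^{B-2}.
\]
If $t\in\{a,a_*\}$, then $E_t=0$. Otherwise $E_t$ has residue $1$ at $s=-t$. In either case, $1/(s+t)-E_t(s)$ belongs to $\Rc_*$. Define
\[
  \Tc f=F(\infty)+\int_\eta^T\Delta(t)\Bigl(\frac1{s+t}-E_t(s)\Bigr)dt.
\]
This is complex-linear in $f$. If $f$ is real on $\R$, then $F(\infty)$ and $\Delta$ are real. This proves (a), and (b) holds because $E_t(1)=E_t(S)=0$.

\emph{Step 4: positivity.}
Let $f\in\Pc$, $\re s>0$ and $\xi=\re\Phi(s)$. The arguments of $s+\eta$ and $s+T$ have the same sign and modulus below $\pi/2$, so $|\im\Phi(s)|\le(1-\delta)\pi/2$. By \eqref{eq:lower},
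\begin{equation}\label{eq:margin}
  \re F(s)\ge\tfrac12\delta\,h(\xi).
\end{equation}
Put $R=R(t)=|\mu(-t)|/|\mu(s)|$. It increases from $0$ to $\infty$ on $(\eta,T)$, and
\[
  \frac{dR}{R}=\frac{(T-\eta)\,dt}{(t-\eta)(T-t)}.
\]
Both boundary values of $\Phi$ at $-t$ have real part $\xi+\alpha\log R$. Hence \eqref{eq:upper} and \eqref{eq:lip} give
\begin{equation}\label{eq:jump}
  |\Delta(t)|\le e^{\pi^2/(2\nu)}\,h(\xi)\max\{R,1/R\}^{1-\delta}.
\end{equation}
For $c>0$ we have $|s+c|\ge(|s|+c)/\sqrt2$ and $|s-c|\le|s+c|$. Also $|s-1|\le(|s|+\eta)/\eta$. Together with \eqref{eq:a} and $S/8\le a_*\le4S$, these give
\[
  |E_t(s)|\le C\eta^{-2}e^{-\eta B/4}\,\frac{|s|+\eta}{(|s|+t)^2}.
\]
To express this bound in terms of $R$, set
\[
  \Lambda=\frac{(|s|+\eta)(t-\eta)(T-t)}{(|s|+t)^2\,T},\qquad
  R'=\frac{(t-\eta)(|s|+T)}{(T-t)(|s|+\eta)}.
\]
Then $R'$ is within a factor $\sqrt2$ of $R$, and $\eta<t<T$ implies
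\[
  \Lambda R'\le\frac{t^2(|s|+T)}{(|s|+t)^2\,T}\le1,\qquad
  \frac{\Lambda}{R'}=\frac{(|s|+\eta)^2(T-t)^2}{(|s|+t)^2\,T(|s|+T)}\le1.
\]
Since $T-\eta\ge T/2$, it follows that
\begin{equation}\label{eq:kernel}
  |E_t(s)|\,dt\le C\eta^{-2}e^{-\eta B/4}\min\{R,1/R\}\,\frac{dR}R.
\end{equation}
Multiply \eqref{eq:jump} by \eqref{eq:kernel} and use $\int_0^\infty\min\{R,1/R\}^\delta\,dR/R=2/\delta$. At the point $s$ we obtain
\[
  |F-\Tc f|\le\frac{C}{\eps^2\delta}\exp\Bigl(\frac{8\pi^2}\eps-\frac{\eps B}{32}\Bigr)h(\xi).
\]
The right side is at most $\delta h(\xi)/4$ once $\eps B/32\ge8\pi^2/\eps+\log\bigl(C\eps^{-4}(J+2)^2\bigr)$. This follows from \eqref{eq:B} if $C_0$ is large enough, and then \eqref{eq:margin} proves (c).
\end{proof}

\begin{cor}\label{cor:cert}
Let $\Omega$ be admissible and not a point, and let $q=\rho+\eps(1-\rho)$ with $\rho=\rho(\Omega)$. If \eqref{eq:B} holds and $2^{J+1}(1-q)\ge1$, then $\Omega$ has $q$-certificates of both types.
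\end{cor}

\begin{proof}
Since $q\ge\rho$ and $1-q=(1-\eps)(1-\rho)$, we have $\log S\ge\ell+\eps$. The zeros in Lemma~\ref{lem:pair} therefore satisfy $|w_M-w_N|\le\log S-3\eps/4$. Apply Lemma~\ref{lem:approx} with $(w_0,w_1)=(w_M,w_N)$ for type R, and with $(w_0,w_1)=(w_N,w_M)$ for type G. The functions $M=\Tc M_0$ and $N=\Tc N_0$ have the required zeros by (b). For $\lambda\in\Omega$, the function $\lambda M+N=\Tc(\lambda M_0+N_0)$ has positive real part by (c).
\end{proof}

\subsection{MWG and MWR nearly attain the field-of-values rate}

The preceding lemmas combine to give the main result.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/2$ and $J\ge0$, and let $B$ satisfy \eqref{eq:B}. For every positive definite $A\in\R^{n\times n}$, every $b\in\R^n$ and $1\le k\le2^J$, the following bounds hold with $q=\rho+\eps(1-\rho)$:
\begin{align*}
  \text{MWR:}&\quad \|r_k\|\le\frac{2q^k}{1-q}\,\|r_0\|, &&\text{where }\rho=\rho(W(A));\\
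  \text{MWG:}&\quad \|d_k\|_A\le\frac{2q^k}{1-q}\,\|d_0\|_A, &&\text{where }\rho=\rho(W(A^{-1})).
\end{align*}
If $2^J\ge1/(1-\rho)$, the corresponding bound holds for all $k\ge1$.
\end{theorem}

\begin{proof}
If the field of values is a point, then $A$ is a multiple of $I$ and $x_k=x_\star$ for $k\ge1$. Assume that it is not. If $2^{J+1}(1-q)\ge1$, then Corollary~\ref{cor:cert} and Lemma~\ref{lem:rate} give the bound for all $k$. This covers the case $2^J\ge1/(1-\rho)$, because $1-q\ge(1-\rho)/2$.

Now let $2^{J+1}(1-q)<1$ and $k\le2^J$. Then $q^k\ge1-k(1-q)>1/2$, so it suffices to prove the bounds with the factor $1/(1-q)$. For MWR, $\|r_k\|\le\|r_0\|$ because $0\in\Vc_k$.

For MWG, define $\theta\in[0,\pi/2)$ by $\tan\theta=\|\calH_A^{-1/2}\calS_A\calH_A^{-1/2}\|$. Then $\|\calH_A^{-1/2}A\calH_A^{-1/2}\|=\sec\theta$. Since $d_0-d_k=x_k\perp r_k$,
\[
  \|d_k\|_A^2=d_0^TAd_k\le\sec\theta\,\|d_0\|_A\|d_k\|_A.
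\]
The angle $\theta$ is the largest argument of a point of $W(A)$, and hence of a point $\lambda$ of $W(A^{-1})$. The segment from $\bar\lambda$ to $\lambda$ lies in $W(A^{-1})$, and the Joukowski map shows that its convergence factor is $t=\tan(\theta/2)$. Thus $t\le\rho\le q$, and
\[
  \sec\theta=\frac{1+t^2}{1-t^2}\le\frac1{1-t}\le\frac1{1-q}.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:storage}
Fix $\eps$ and take the smallest $B$ allowed by \eqref{eq:B}. A budget of $K$ steps is covered by $J=\lceil\log_2K\rceil$, so $m=O(\log K\log\log K)$. The bound holds for all $k$ with $J=\lceil\ell/\log2\rceil$, so $m=O(\ell\log\ell)$ as $\ell\to\infty$.

Let $\kappa=\|A\|/\lambda_{\min}(\calH_A)$. Then $W(A)$ lies in the disk $|1-\lambda/(\kappa\|A\|)|\le(1-\kappa^{-2})^{1/2}$. Hence $\rho(W(A))^2\le1-\kappa^{-2}$ and $\ell\le2\log(2\kappa)$, so $O(\log\kappa\log\log\kappa)$ vectors suffice for MWR in any dimension.
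\end{rem}

The budget need not be fixed in advance.

\begin{cor}\label{cor:anytime}
Fix $\eps\in(0,1/2]$. For $i=1,2,\dots$, apply Algorithm~\ref{alg:mw} to the current residual equation for $2^{J}$ steps, with $J=2^i$ and the smallest $B$ satisfying \eqref{eq:B}. At overall step $k\ge4$, this scheme stores $O(\log k\log\log k)$ vectors. For every positive definite $A$, the relative residual of MWR and the relative energy error of MWG are at most
\[
  \Bigl(\frac2{1-q}\Bigr)^{1+\log_2\log_2k}q^k,
\]
with the respective $q$ of Theorem~\ref{thm:main}. In particular, both converge with asymptotic factor at most $q$.
\end{cor}

\begin{proof}
If step $k\ge4$ belongs to cycle $i$, then $k\ge2^{2^{i-1}}$. Thus $J\le2\log_2k$ and $i\le1+\log_2\log_2k$. Apply Theorem~\ref{thm:main} to each of the first $i$ cycles.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The factor $\rho$ cannot be improved}

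The following fact is a form of the classical Bernstein--Walsh inequality \cite{ENV,Walsh}. We include the argument to cover both norms. Related lower bounds for randomized algorithms are given in \cite{CEMMU}.

\begin{lem}\label{lem:optimal}
Let $\Omega$ be admissible and not a point, let $\rho=\rho(\Omega)$, and let $k\ge1$. There are a real normal $A$ with $W(A)\subset\Omega$ and a vector $b\ne0$ such that $\|b-Ax\|\ge\rho^k\|b\|$ for all $x\in\Kc_k$. There are also a real normal $A$ with $W(A^{-1})\subset\Omega$ and a vector $b\neq0$ such that $\|x_\star-x\|_A\ge\rho^k\|x_\star\|_A$ for all $x\in\Kc_k$.
\end{lem}

\begin{proof}
Let $p$ be a real polynomial of degree at most $k$ with $p(0)=1$. The functions
\[
  \zeta^kp(\psi(\zeta))\qquad\text{and}\qquad\Bigl(\frac{\rho-\zeta}{1-\rho\zeta}\Bigr)^kp(1/\psi(\zeta))
\]
are analytic on the unit disk and continuous on its closure. They equal $\rho^k$ at $\zeta=\rho$ and at $\zeta=0$, respectively. Poisson's formula and the Cauchy--Schwarz inequality thus provide a probability measure on $\Omega$, respectively on $1/\Omega$, for which the integral of $|p|^2$ is at least $\rho^{2k}$ for every such $p$. Only finitely many moments are involved, so by Carath\'eodory's theorem the measure may be taken to have finite support.

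For each atom $\lambda$, give $A$ the real $2\times2$ diagonal block that represents multiplication by $\lambda$. On that block, $p(A)$ multiplies both norms by $|p(\lambda)|$. Choose $b$ so that the contribution of the block to $\|b\|^2$, respectively to $\|x_\star\|_A^2$, equals the mass of the atom.
\end{proof}

\subsection{Stationary methods need as much memory}

A \emph{stationary method of order $m$} is a recurrence
\[
  x_k=\sum_{i=1}^m(\alpha_ix_{k-i}+\gamma_ir_{k-i}),\qquad\sum_{i=1}^m\alpha_i=1,
\]
with fixed real coefficients, which may be chosen with knowledge of $\Omega$. This class includes the multistep methods of \cite{NV}. We say that the method has \emph{factor at most $q$ on $\Omega$} if its characteristic polynomial
\[
  \Xi(z,\lambda)=1-\sum_{i=1}^m(\alpha_i-\lambda\gamma_i)z^i
\]
does not vanish for $|z|<1/q$ and $\lambda\in\Omega$.

A certificate of type R yields such a method: divide $\lambda M+N$ by $N(0)$ and clear denominators. By Corollary~\ref{cor:cert}, for fixed $\eps$, order $O(\ell\log\ell)$ is therefore enough to reach the factor $\rho+\eps(1-\rho)$ on any admissible set. We now show that this order is necessary.

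For $\kappa>1$, let $\Omega_\kappa$ be the closed lens of points from which the segment $[1,\kappa]$ subtends an angle of at least $3\pi/4$. It is admissible. The map $\lambda\mapsto\bigl((\lambda-\kappa)/(\lambda-1)\bigr)^{2/3}$ takes its complement onto the right half-plane, with $\infty\mapsto1$ and $0\mapsto\kappa^{2/3}$. Hence $\ell=\frac23\log\kappa$.

\begin{theorem}\label{thm:stationary}
Let $0<c<1$ and $\rho=\rho(\Omega_\kappa)$. If a stationary method of order $m$ has factor at most $q=1-c(1-\rho)$ on $\Omega_\kappa$, then
\[
  m\ge\frac{\ell}{2\pi^2}\,\log\frac{\ell}{12\pi\log(2/c)}.
\]
\end{theorem}

\begin{proof}
Put $\vartheta_0=3\pi\log(2/c)/\ell$. We may assume that $4\vartheta_0<1$, since the claim is otherwise trivial. With $s$ and $S$ as in Lemma~\ref{lem:approx}, we have $\ell\le\log S\le\ell+\log(2/c)$ and $S\ge2$.

Regard $\Gamma=\Xi(z,\kappa)/\Xi(z,1)$ as a real rational function of $s$. It has degree at most $m$, and $\Gamma(1)=1$, $\Gamma(S)=\kappa$. For $|z|<1/q$, the zero $\lambda$ of the affine function $\Xi(z,\cdot)$, possibly $\infty$, lies outside $\Omega_\kappa$, and $\Gamma=(\lambda-\kappa)/(\lambda-1)$. Hence $|\arg\Gamma|<3\pi/4$ for $\re s>0$.

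Let $\vartheta(\omega)=3\pi/4-\arg\Gamma(\mathrm i\omega)\ge0$ for $\omega>0$. The function $\frac32\log s-\log\Gamma(s)$ is real for $s>0$, and its imaginary part is bounded with boundary values $\pm\vartheta(\omega)$ at $\pm\mathrm i\omega$. Its Schwarz integral representation, evaluated at $S$ and at $1$, gives
\[
  \frac2\pi\int_0^\infty\vartheta(\omega)\Bigl(\frac{\omega^2}{\omega^2+1}-\frac{\omega^2}{\omega^2+S^2}\Bigr)\frac{d\omega}\omega
  =\frac32(\log S-\ell).
\]
The expression in parentheses is positive, and is at least $1/4$ on $[1,S]$. Therefore $\int_1^{e^\ell}\vartheta\,d\omega/\omega\le\vartheta_0\ell$. It follows that the set $E=\{\omega\in[1,e^\ell]:\vartheta(\omega)\le2\vartheta_0\}$ has measure at least $\ell/2$ with respect to $d\omega/\omega$. On $E$ we have $0\le\tan\vartheta\le4\vartheta_0<1$.

Write $\Gamma=g_1/g_2$ with real polynomials of degree at most $m$. Put $\Pi(\omega)=g_1(\mathrm i\omega)g_2(-\mathrm i\omega)$ and $p=\re\Pi+\im\Pi$. Then $p$ is a real polynomial of degree at most $2m$. Since $\Pi(-\omega)=\overline{\Pi(\omega)}$ and $\arg\Pi(\omega)=\arg\Gamma(\mathrm i\omega)$, for almost all $\omega>0$ we have
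\[
  p(\omega)=\sqrt2\,|\Pi(\omega)|\sin\vartheta(\omega),\qquad p(-\omega)=-\sqrt2\,|\Pi(\omega)|\cos\vartheta(\omega).
\]
In particular, $p\ne0$. We finish with Newman's argument \cite{Newman}. For each nonzero root $\zeta$ of $p$,
\[
  \int_E\log\Bigl|\frac{\omega-\zeta}{\omega+\zeta}\Bigr|\frac{d\omega}\omega
  \ge\int_0^\infty\log\frac{\bigl|\omega-|\zeta|\bigr|}{\omega+|\zeta|}\,\frac{d\omega}\omega=-\frac{\pi^2}2,
\]
and a root at $0$ contributes nothing. Summing over the roots gives
\[
  -m\pi^2\le\int_E\log\Bigl|\frac{p(\omega)}{p(-\omega)}\Bigr|\frac{d\omega}\omega
  =\int_E\log\tan\vartheta\,\frac{d\omega}\omega\le\frac\ell2\log(4\vartheta_0).\qedhere
\]
\end{proof}

Thus, on these lenses, MWR reaches the factor $\rho+\eps(1-\rho)$ with memory of the same order as the shortest tuned stationary recurrence, although it uses no knowledge of their shape.

\section{Conclusions and future work}\label{sec:con}

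Adding moving averages to a sliding window gives a limited-memory form of SCG, and a minimum residual companion, that nearly attain the optimal field-of-values rates for $A^{-1}$ and $A$, respectively. For fixed $\eps$, they need $O(\log k\log\log k)$ vectors at step $k$ and no assumption on $A$ beyond positive definiteness. The same construction shows that the worst-case order of a nearly optimal stationary method for an admissible set is $\Theta(\ell\log\ell)$.

The value of $C_0$ given by our proof is too large to guide a practical choice of $B$, and we report no numerical experiments. The stored averages can be nearly dependent, so an implementation would need a rank-revealing solve of the projected problem and an analysis of rounding errors. It would also be useful to replace the prefactor $2/(1-q)$ by a constant, as in \eqref{eq:beck}. Finally, Theorem~\ref{thm:stationary} does not cover coefficients that vary from step to step. We do not know whether a deterministic method without spectral information can satisfy the bounds of Theorem~\ref{thm:main} with a bounded number of vectors.

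\end{document}
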